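# Soft State Aggregation Is a Nearly Optimal Reward-Independent Basis for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft state aggregation keeps dynamic programming stable, but it appears much less expressive than Laplacian bases or nonlinear approximators. We show that it is nearly as expressive when the policy of a finite discounted MDP is fixed and one representation must serve all rewards bounded by one. Suppose that a function class of VC dimension $k$ approximates all these value functions within $\varepsilon\ge1$ in the max norm. Then an aggregation with $O(k)$ states has error $O(\varepsilon\log^2(2k))$. For every $0<\alpha\le1$, one with $O_\alpha(k^{1+\alpha})$ states has error $O(\varepsilon\alpha^{-1}\log^5(2/\alpha))$, and the factor $\alpha^{-1}$ is necessary. The weights are exactly the values of a Markov reward process on the aggregate states. The bounds require no reversibility, diagonalizability, or spectral gap, and they are independent of the discount and the number of states.

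## 1 Introduction

Large Markov Decision Processes (MDPs) are usually solved by approximating the value function in a small basis. A basis that depends only on the dynamics is especially useful, because it can be reused when the reward changes.

Laplacian eigenvectors are the best-known such basis [Mahadevan, 2005]. Petrik [2007] explained their performance through the spectrum of the transition matrix. He proposed to represent long-term behavior by eigenvectors and short-term behavior by Krylov vectors. His bound assumes a diagonalizable matrix and contains its eigenvector condition number. It leaves open how many long-term vectors a problem needs, what they should be for a general chain, and whether a different architecture could do much better.

We fix a policy with transition matrix $P$ on $n$ states and a discount $0<\gamma<1$. The value function for reward $r$ is $v=(I-\gamma P)^{-1}r$, and $H=1/(1-\gamma)$. The symbol $\|\cdot\|$ denotes the max norm and its induced matrix norm. Matrix inequalities are entrywise, and $C,c$ denote positive absolute constants. The set to be approximated is
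$$\mathcal V=\{(I-\gamma P)^{-1}r:\ \|r\|\le1\}.$$

Accuracy is not the only requirement, since fitted value iteration can diverge with a general basis. It always converges with an *averager*, which uses only nonnegative weights summing to at most one [Gordon, 1995]. Nonnegativity can be expensive. A transition matrix of rank $k$ may need $2^{\Omega(\sqrt k)}$ latent states in a nonnegative factorization [Agarwal *et al.*, 2020].

Our main result is that nonnegativity costs little on $\mathcal V$. If any class of VC dimension $k$ has error $\varepsilon\ge1$ on $\mathcal V$, then an averager with $O(k^{1.01})$ states has error $O(\varepsilon)$. With $O_\alpha(k^{1+\alpha})$ states and small $\alpha$, the worst-case loss is $1/\alpha$, up to a power of $\log(1/\alpha)$. With $O(k)$ states it is $O(\log^2(2k))$. The averager splits every value function exactly into a short-term part and the interpolated value of a small Markov chain.

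Section 2 reviews related methods and defines the benchmark. Section 3 develops the construction. Section 4 proves the main theorem and a companion bound for eigenvector bases. Section 5 gives lower bounds, and Section 6 discusses control.

## 2 Spectral Bases and Averagers

An *averager with $N$ states* is a pair of nonnegative matrices $\Phi\in\mathbb R^{n\times N}$ and $S\in\mathbb R^{N\times n}$ with $\Phi\mathbf 1\le\mathbf 1$ and $S\mathbf 1=\mathbf 1$. This is soft state aggregation [Singh *et al.*, 1995], with missing weight assigned to a terminal state of value zero. Its *error* is $\max_{v\in\mathcal V}\|v-\Phi Sv\|$.

We compare averagers with a broad benchmark, in the spirit of [Maiorov and Ratsaby, 1999]. A set $\mathcal F\subseteq\mathbb R^n$ is a *$(k,\varepsilon)$-approximation* if:

- every $v\in\mathcal V$ satisfies $\|v-f\|\le\varepsilon$ for some $f\in\mathcal F$;
- the sets $\{x:f(x)>0\}$, $f\in\mathcal F$, have VC dimension at most $k$.

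Every linear space of dimension $k$ meets the second condition. Nonlinear classes are also allowed, including neural networks and the reward-dependent choice of eigenvectors in [Petrik, 2007]. We assume $k\ge1$ and $\varepsilon\ge1$. The latter loses little, because $\mathcal V$ contains $\{\pm\frac12\}^n$, so $\varepsilon\ge\frac12$ whenever $k<n$. Values themselves can be as large as $H$.

Earlier guarantees use other benchmarks. Giorgi *et al.* [2026] bound the weighted quadratic error of Laplacian bases for ergodic chains, with a dependence on the spectral gap. Fornace and Lindsey [2025] compress reversible chains onto selected states, with spectral and nuclear norm bounds in terms of a Nyström error. Kitaev [2024] gives dimension-free approximate factorizations of almost idempotent channels. For Markov chains, that assumption requires separated time scales.

The closest probabilistic work concerns regeneration [Nummelin, 1978]. Aldous *et al.* [1997] relate mixing to stopping in a single fixed distribution, which corresponds to one aggregate state. Kendall and Montana [2002] show that a chain with a transition density has a countable latent representation over two steps. We need quantitative control of both the number of latent states and the number of steps.

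## 3 Analysis

We first turn the existence of an approximator into a property of the transition probabilities. We then show how a nonnegative lower bound on these probabilities yields a basis. Throughout,
$$\delta=\frac1{128},\qquad q_t(z)=\frac1t\sum_{i=1}^tz^i,\qquad K_t=q_t(\gamma P).$$

### 3.1 Domination

A nonnegative matrix $K$ is *$(M,\eta)$-dominated* if some measure $m$ of mass $M$ satisfies
$$\sum_y\big(K(x,y)-m(y)\big)_+\le\eta\qquad\text{for all }x.$$
A linear program decides this condition.

**Lemma 3.1.** *If a $(k,\varepsilon)$-approximation exists and $t\ge512\varepsilon$, then $K_t$ is $(256k,\delta)$-dominated.*

*Proof.* Write $K=K_t$ and $J=256k$. Since $\|(I-\gamma P)K\|\le2/t$, we have $\frac t2Kf\in\mathcal V$ whenever $\|f\|\le1$.

For any states $x_0,\dots,x_J$, define
$$Y_i=\Big\{y:K(x_i,y)>\sum_{j\ne i}K(x_j,y)\Big\},\qquad g_i=K(x_i,Y_i)-\sum_{j\ne i}K(x_i,Y_j).$$
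The sets $Y_i$ are disjoint. Suppose that $g_i>\delta/2$ for $k+1$ indices. Assign arbitrary signs $\sigma_i$ to these indices and let $f=\sum_i\sigma_i\mathbf 1_{Y_i}$. Then $\sigma_i\frac t2(Kf)(x_i)>\varepsilon$, so a member of $\mathcal F$ has sign $\sigma_i$ at each $x_i$. This shatters $k+1$ states, a contradiction.

Since $g_i\le1$, rearranging the double sum gives
$$\sum_i\sum_y\Big(K(x_i,y)-\sum_{j\ne i}K(x_j,y)\Big)_+=\sum_ig_i\le k+\frac{(J+1)\delta}2\le(J+1)\delta.$$
Draw the $x_i$ independently from any distribution $\pi$. Symmetry and Jensen's inequality show that $m=J\pi K$ satisfies
$$\sum_x\pi(x)\sum_y(K(x,y)-m(y))_+\le\delta.$$
The left side is linear in $\pi$ and convex in $m$. By the minimax theorem, one measure of mass at most $J$ works for every $\pi$. Enlarge it to mass $J$. □

### 3.2 Regeneration

Call an averager *regenerative* if $\Phi\mathbf 1\le\gamma\mathbf 1$ and there is a matrix $G\ge0$ such that, for every reward,
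$$v=Gr+\Phi Sv.\tag{3.1}$$
Its error is at most $\|G\|$. The weights $u=Sv$ are the unique solution of
$$u=SGr+(S\Phi)u.\tag{3.2}$$
The matrix $S\Phi$ is nonnegative with row sums at most $\gamma$. Thus (3.2) is the Bellman equation of a discounted chain on $N$ states with possible termination.

The next lemma is a matrix form of the splitting technique of [Nummelin, 1978].

**Lemma 3.2.** *Let $B=b(\gamma P)$, where $b$ is a polynomial of degree at most $D$ with nonnegative coefficients, $b(0)=0$, and $b(1)=1$. Let $R\le B$ be a sum of at most $N$ nonnegative rank-one matrices with $\|B-R\|\le1-\omega$, where $\omega>0$. Then there is a regenerative averager with at most $N$ states and $\|G\|\le D/\omega$.*

*Proof.* Write $R=WS$ with $W,S\ge0$ and $S\mathbf 1=\mathbf 1$, and let $Z=B-R$. The polynomial $a(z)=(1-b(z))/(1-z)$ has nonnegative coefficients with sum $b'(1)\le D$. We have
$$v=a(\gamma P)r+Zv+WSv.$$
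Hence (3.1) holds for the nonnegative matrices
$$G=(I-Z)^{-1}a(\gamma P),\qquad\Phi=(I-Z)^{-1}W,$$
and $\|G\|\le D/\omega$. Finally, $W\mathbf 1\le\gamma\mathbf 1-Z\mathbf 1\le\gamma(I-Z)\mathbf 1$, so $\Phi\mathbf 1\le\gamma\mathbf 1$. □

### 3.3 Algorithm

Suppose that $K_t$ is $(256k,\delta)$-dominated by $m$. Extend $K_t$ to a stochastic matrix $K$ by sending its missing mass to a new absorbing state $\partial$. With $m(\partial)=1$, the matrix $K$ is $(M,\delta)$-dominated for $M=256k+1$. Set
$$J=\Big\lceil\frac{\log(M+1)}{2\delta^2}\Big\rceil,\qquad T=J(J+1),\qquad\Gamma=\frac1T\sum_{i=0}^{T-1}K^i.$$

With TV denoting total variation distance, define for $a,b\ge1$
$$d_{a,b}(x)=\sum_yK^a(x,y)\,\mathrm{TV}\big(K^b(y,\cdot),K^{a+b}(x,\cdot)\big).$$
This measures how much the first $a$ steps change the prediction for time $a+b$. Call $x$ *good* if $d_{1,J}(x)+d_{J+1,T}(x)\le\frac1{16}$. For a good state, let
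$$\mu_x=K^{J+1}(x,\cdot),\qquad\rho_x=\mu_xK^T,\qquad U_x=\{y:\mathrm{TV}(K^J(y,\cdot),\mu_x)\le\tfrac14\},$$
$$Y_x=\big\{z:\ \mu_x\{u:K^T(u,z)\ge\rho_x(z)/2\}\ge\tfrac12\big\}.$$
Let $\sigma_x$ be the restriction of $\rho_x/8$ to $Y_x$, viewed as a row vector. The algorithm is in Figure 1. It needs neither $\mathcal F$ nor $\varepsilon$.

> **Require:** $P$, $\gamma$, $k$
> 1. Find the first $t\in\{1,2,4,\dots\}$ for which $K_t$ is $(256k,\delta)$-dominated. Form $K$ and $m$.
> 2. Set $U\leftarrow\emptyset$, $R\leftarrow0$, and $B\leftarrow\Gamma K^{J+T+1}$.
> 3. **For** each good state $x$, **if** $m(U_x\setminus U)\ge\frac14$, set $R\leftarrow R+(\Gamma K\mathbf 1_{U_x\setminus U})\,\sigma_x$ and then $U\leftarrow U\cup U_x$.
> 4. Delete row and column $\partial$ from $B$ and $R$.
> 5. **Return** $\Phi,S,G$ from Lemma 3.2.

Figure 1: Basis construction by regeneration.

## 4 Approximation Bounds

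**Theorem 4.1.** *Let $P$ be any finite stochastic matrix and $0<\gamma<1$. Suppose that a $(k,\varepsilon)$-approximation exists, with $k,\varepsilon\ge1$.*

*(a) Figure 1 returns a regenerative averager with*
$$N\le1028k,\qquad\|G\|\le C\varepsilon\log^2(2k).$$

*(b) For every $0<\alpha\le1$, there is a regenerative averager with*
$$N\le e^{C\log^3(2/\alpha)}k^{1+\alpha},\qquad\|G\|\le C\varepsilon\,\alpha^{-1}\log^5(2/\alpha).$$

Both proofs use the fact that a dominated chain carries little information from one step to the next. Telescoping such information is a standard device for random walks; see [Benjamini *et al.*, 2015].

### 4.1 A Linear Number of States

*Proof of Theorem 4.1(a).* By Lemma 3.1, the algorithm selects $t\le1024\varepsilon$.

**Good states are common.** Let $\hat K(x,y)=\min\{K(x,y),m(y)\}$, and send the removed mass to an extra symbol $*$. Let $\nu$ be $m$ plus a unit mass at $*$, divided by $M+1$. Define
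$$h_b(x)=\mathrm{KL}\big((K^{b-1}\hat K)(x,\cdot)\,\|\,\nu\big)\in[0,\log(M+1)].$$
For distributions $p,p'$, we have $\mathrm{TV}(pK,p'K)\le\mathrm{TV}(p\hat K,p'\hat K)+\delta$. Also, $(K^ah_b-h_{a+b})(x)$ is the mean divergence of $(K^{b-1}\hat K)(y,\cdot)$ from its average, for $y\sim K^a(x,\cdot)$. The inequalities of Pinsker and Jensen give
$$d_{a,b}\le\delta+\sqrt{(K^ah_b-h_{a+b})/2}.$$
The following sum telescopes:
$$\sum_{i=0}^{J-1}K^{ia}\big(K^ah_{(J-i)a}-h_{(J-i+1)a}\big)=K^{Ja}h_a-h_{(J+1)a}\le\log(M+1).$$
Since $d_{a,b}$ is nonincreasing in $b$, Jensen's inequality yields
$$\frac1J\sum_{i=0}^{J-1}K^{ia}d_{a,Ja}\le\delta+\sqrt{\frac{\log(M+1)}{2J}}\le2\delta.$$
For $a\in\{1,J+1\}$, the number $Ja$ divides $T$. Hence $\Gamma$ is a stochastic matrix times $\frac1J\sum_{i<J}K^{ia}$, and
$$\Gamma(d_{1,J}+d_{J+1,T})\le4\delta=\tfrac1{32}.$$
Every row of $\Gamma$ therefore puts mass at least $\frac12$ on good states.

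**Good states give a common lower bound.** Let $x$ be good. Markov's inequality gives $K(x,U_x)\ge\frac34$. For $z\notin Y_x$,
$$\sum_u\mu_x(u)\big(\rho_x(z)-K^T(u,z)\big)_+\ge\rho_x(z)/4.$$
The sum of the left side over all $z$ is $d_{J+1,T}(x)$. Thus $\rho_x(Y_x)\ge\frac34$, and $\sigma_x$ has mass at least $\frac3{32}$.

For $y\in U_x$ and $z\in Y_x$, the distribution $K^J(y,\cdot)$ puts mass at least $\frac14$ on $\{u:K^T(u,z)\ge\rho_x(z)/2\}$. Consequently,
$$K^{J+T}(y,\cdot)\ge\sigma_x\qquad\text{for all }y\in U_x.\tag{4.1}$$

**Few sets suffice.** The sets added in step 3 are disjoint and have $m$-mass at least $\frac14$. There are at most $4M\le1028k$ of them, and (4.1) gives $R\le B$. At termination, every good $x$ has $m(U_x\setminus U)<\frac14$, so $K(x,U)\ge\frac34-\frac14-\delta$. Every row sum of $R$ is then at least
$$\frac12\cdot\frac{63}{128}\cdot\frac3{32}>\frac1{50}.$$
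Hence $\|B-R\|\le\frac{49}{50}$, and this remains true after deleting $\partial$. Because $\partial$ is absorbing, the remaining block of $B$ has the form required by Lemma 3.2, with $D\le t(2T+J)=O(\varepsilon\log^2(2k))$. □

### 4.2 A Constant-Factor Error

For part (b) we use many rank-one terms, each of small mass. Sampling conditional product distributions goes back to [Wyner, 1975]. Here the sum must stay below the transition matrix in every entry, and the number of terms must be close to $M$.

**Lemma 4.2.** *Let $K$ be stochastic and $(M,0)$-dominated, and let $T=2^L$ for an integer $L\ge1$. There is a sum $R\le K^{4T+2}$ of at most $N$ nonnegative rank-one matrices such that*
$$R\mathbf 1\ge\frac{\mathbf 1}{1024L},\qquad\log N\le\log M+CL^3\Big(1+\frac{\log M}T\Big).$$

*Proof.* Let $m$ be the dominating measure, and set
$$\nu=\frac mM,\quad\ell=\log M,\quad\omega=\frac1{4L},\quad\lambda=10^4L^2\Big(1+\frac\ell T\Big),\quad\theta_s=\frac{s\lambda}{64L},\quad\zeta=4\log(4T).$$
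Note that $\lambda\ge64L\zeta$. Run the chain $X_0,\dots,X_{4T}$ from an arbitrary distribution $\pi$. We write $p$ for its marginal and conditional probabilities.

Call a random variable $\xi$ *admissible* if $\mathbb Ee^{-\xi}\le1$. In that case
$$\mathbb E\xi\ge0,\qquad\mathbb E\xi_+\le\mathbb E\xi+1,\qquad\Pr(\xi<-\zeta)\le e^{-\zeta}.\tag{4.2}$$
The log ratio of a true conditional probability to any other conditional probability is admissible.

For $a<b$ and $1\le j<c$, define
$$\iota(a,b)=\log\frac{p(X_b\mid X_a)}{p(X_b)},\qquad\beta_j(c)=\iota(j,c)-\iota(j-1,c)=\log\frac{p(X_j\mid X_{j-1},X_c)}{p(X_j\mid X_{j-1})}.$$
Both are admissible. By the Markov property, so is $\beta_j(c)-\beta_j(c')$ for $c<c'$. By domination, so is $\ell-\iota(b-1,b)$. Data processing then gives $0\le\mathbb E\iota(a,b)\le\ell$.

**Step 1: choosing a time window.** Independently of the chain and of each other, draw $b$ uniformly from $\{T+1,\dots,2T\}$ and $s$ uniformly from $\{1,2,4,\dots,T\}$. Put $a=b-s$, $c=b+s$, and
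$$\xi_1=\log\frac{p(X_0\mid X_a)}{p(X_0\mid X_b)},\qquad\xi_2=\log\frac{p(X_b\mid X_a,X_c)}{p(X_b)},\qquad\xi_3=\log\frac{p(X_{4T}\mid X_c)}{p(X_{4T}\mid X_b)}.$$
The variables $\xi_1=\iota(0,a)-\iota(0,b)$ and $\xi_3=\iota(c,4T)-\iota(b,4T)$ are admissible. For fixed $s$, telescoping over $b$ bounds each of their means by $s\ell/T$. By (4.2) and Markov's inequality,
$$\Pr(\xi_1>\theta_s)\le\omega/24,\qquad\Pr(\xi_3>\theta_s)\le\omega/24.\tag{4.3}$$
We claim that
$$\Pr\big(\xi_2\le\ell+(L+3)\lambda-2\theta_s\big)\ge\omega.\tag{4.4}$$

A union bound over at most $(4T)^3$ events shows that, with probability at least $\frac78$,
$$\iota(j-1,j)\le\ell+\zeta,\qquad\beta_j(i')\le\beta_j(i)+\zeta\quad(j<i\le i')\tag{4.5}$$
hold for all indices in $\{1,\dots,4T\}$.

For $T<j\le2T$, we have $\mathbb E\beta_j(j+T)\le\mathbb E\beta_j(2T+1)$, and the latter means sum to at most $\ell$. Hence $\beta_b(b+T)\le\lambda$ with probability at least $\frac78$.

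Whenever $T<j\le2T$ and $\beta_j(j+T)\le\lambda$, let $s(j)$ be the smallest $h\in\{1,2,4,\dots,T\}$ such that
$$\beta_j(j+h)\le\lambda\big(1+\log_2(T/h)\big).$$
If $s(j)=h>1$, minimality implies
$$\beta_j(j+h/2)-\beta_j(j+h)\ge\lambda.\tag{4.6}$$

A *predecessor* of an index $j$ with $s(j)=h$ is an index $i\in[j-h/2,j-1]$ with $s(i)=h$. Call $j$ *isolated* if it has fewer than $h/(16L)-1$ predecessors. This is impossible for $h=1$. For $h\ge2$, a block of $h/2$ consecutive indices contains fewer than $h/(16L)$ isolated indices of scale $h$, because the last of them has all the others as predecessors. Summing over blocks and scales, at most $T/8$ indices are isolated.

Therefore, with probability at least $\frac12$, (4.5) holds, $s(b)$ exists, and $b$ is not isolated. Independently, $s=s(b)$ with probability $1/(L+1)$. All these events hold together with probability at least $\omega$. By the Markov property and telescoping,
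$$\xi_2=\iota(a,b)+\iota(b,c)-\iota(a,c)=\iota(b-1,b)+\beta_b(c)-\sum_{j=a+1}^{b-1}\big(\beta_j(b)-\beta_j(c)\big).$$
On the events above, every summand is at least $-\zeta$. A predecessor $j$ of $b$ has $b\le j+s/2$ and $c>j+s$, so its summand is at least $\lambda-2\zeta$ by (4.5) and (4.6). Thus
$$\xi_2\le\ell+\zeta+(L+1)\lambda-\Big(\frac s{16L}-1\Big)\lambda+2\zeta s\le\ell+(L+3)\lambda-2\theta_s.$$
This proves (4.4).

**Step 2: a random rank-one matrix.** Let $\mathcal I=(b,s,X_a,X_c)$. Given $\mathcal I$, the states $X_0,X_b,X_{4T}$ are independent. Moreover, $\xi_1$ depends only on $(X_0,X_b)$, $\xi_2$ only on $X_b$, and $\xi_3$ only on $(X_b,X_{4T})$.

Let $\mathcal E$ be the event in (4.4). Call $\mathcal I$ *usable* if $\Pr(\mathcal E\mid\mathcal I)\ge\omega/2$. For usable $\mathcal I$, define the following subsets of the conditional supports:
$$A_{\mathcal I}=\{x:\Pr(\xi_1>\theta_s\mid\mathcal I,\mathcal E,X_0=x)\le\tfrac13\},$$
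$$A'_{\mathcal I}=\{z:\Pr(\xi_3>\theta_s\mid\mathcal I,\mathcal E,X_{4T}=z)\le\tfrac13\}.$$
By (4.3), (4.4), and Markov's inequality,
$$\Pr(\mathcal E,\ \mathcal I\text{ usable},\ X_0\in A_{\mathcal I},\ X_{4T}\in A'_{\mathcal I})\ge\omega-\frac\omega2-2\cdot3\cdot\frac\omega{24}=\frac\omega4.$$

Fix a usable $\mathcal I$, $x\in A_{\mathcal I}$, and $z\in A'_{\mathcal I}$. The values $y$ of $X_b$ for which $\mathcal E$ holds and $\xi_1,\xi_3\le\theta_s$ have conditional probability at least $\omega/6$. Each such $y$ satisfies
$$p(y)\,p(x\mid y)\,p(z\mid y)\ge e^{-\ell-(L+3)\lambda}\,p(y\mid\mathcal I)\,p(x\mid\mathcal I)\,p(z\mid\mathcal I).$$
Summing over them gives
$$p(x\mid\mathcal I)\,p(z\mid\mathcal I)\le N_0\,\pi(x)K^{4T}(x,z),\qquad N_0=6\omega^{-1}Me^{(L+3)\lambda}.$$

Let $Q(x,z)=p(x\mid\mathcal I)p(z\mid\mathcal I)/\pi(x)$ on $A_{\mathcal I}\times A'_{\mathcal I}$ when $\mathcal I$ is usable, and zero otherwise. This random matrix has rank at most one and satisfies
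$$0\le Q\le N_0K^{4T},\qquad\mathbb EQ\le K^{4T},\tag{4.7}$$
as well as $\pi(\mathbb EQ)\mathbf 1\ge\omega/4$.

The means of all random matrices of rank at most one that satisfy (4.7) form a compact convex set independent of $\pi$. By the minimax theorem, we may choose $Q$ satisfying (4.7) and $(\mathbb EQ)\mathbf 1\ge(\omega/4)\mathbf 1$.

**Step 3: sampling without a dependence on $n$.** Let $\bar Q$ be the average of $N=\lceil320\omega^{-1}N_0\log N_0\rceil$ independent copies of $Q$. Then $N\le N_0^3$. The claimed bound on $\log N$ follows from $\log(1+\ell)\le\log T+\ell/T$.

Put $\eta=N_0^{-10}$. By Chernoff bounds, for any fixed $x,z$, each of the events
$$\bar Q(x,z)>2K^{4T}(x,z),\qquad(\bar Q\mathbf 1)(x)<\omega/8$$
has probability at most $\eta$. Let $O=(\bar Q-2K^{4T})_+$, so that $\mathbb EO\le\eta N_0K^{4T}$. By Markov's inequality, some sample satisfies
$$\nu O\mathbf 1\le3\eta N_0,\qquad\nu\{x:(\bar Q\mathbf 1)(x)<\omega/8\}\le3\eta.$$
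Since every row of $K$ is at most $M\nu$, the matrix $K\bar QK$ has row sums at least $(1-3M\eta)\omega/8\ge\omega/16$. Also,
$$(K\bar QK)(x,z)\le2K^{4T+2}(x,z)+3\eta N_0M^2\nu(z).\tag{4.8}$$

Write $K\bar QK=\sum_jw_jS_j$, using at most $N$ nonnegative columns $w_j$ and probability rows $S_j$. Set to zero all entries $w_j(x)<\omega/(32N)$ and all entries $S_j(z)<\nu(z)/2$. The resulting sum $R'$ has row sums at least $\omega/64$.

Every nonzero entry $R'(x,z)$ is at least $\omega\nu(z)/(64N)$. This is at least twice the last term of (4.8), since $M,6/\omega\le N_0$ and $N\le N_0^3$. Hence $R'\le4K^{4T+2}$, and $R=R'/4$ proves the lemma. □

*Proof of Theorem 4.1(b).* Take $t=\lceil512\varepsilon\rceil$, and form $K,m,M$ as in Section 3.3. Write $K=K_0+\Delta$, where $K_0(x,y)=\min\{K(x,y),m(y)\}$ and $\|\Delta\|\le\delta$. For any integer $h\ge1$,
$$K^h=\sum_{i=0}^{h-1}\Delta^iK_0K^{h-1-i}+\Delta^h.$$
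Every row of the sum is at most $\sum_i\delta^imK^{h-1-i}$, a measure of mass at most $2M$.

Move the mass of $\Delta^h$ to $\partial$. The resulting stochastic matrix $K'$ is $(2M+1,0)$-dominated and keeps $\partial$ absorbing. It is at most $K^h$ on the original states, and $\|K'-K^h\|\le2\delta^h$.

Apply Lemma 4.2 to $K'$, delete $\partial$ from the resulting $R$, and set $B=K_t^{h(4T+2)}$. Then $R\le B$, and for some $h=O(L)$,
$$\|B-R\|\le1-\frac1{1024L}+2(4T+2)\delta^h\le1-\frac1{2048L}.$$
Lemma 3.2 gives $\|G\|=O(\varepsilon TL^2)$. Finally, choose a power of two $T=O(\alpha^{-1}\log^3(2/\alpha))$ with $CL^3/T\le\alpha$, where $C$ is the constant of Lemma 4.2. Then $L=O(\log(2/\alpha))$, and both bounds follow. □

### 4.3 Eigenvector Bases

Lemma 3.1 also shows that the spectral method of [Petrik, 2007] is competitive whenever its eigenvectors are not extremely ill-conditioned. The proof damps the eigenvector expansion before truncating it, an idea that goes back to [Lidskii, 1962].

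**Theorem 4.3.** *Assume the hypotheses of Theorem 4.1. Let $P'=X\operatorname{diag}(\lambda_i)X^{-1}$ be a complex matrix with $\|P'-P\|\le2^{-17}/H$, and let $\kappa=\|X\|\|X^{-1}\|$. The complex span of the $\min\{n,2313k\}$ eigenvectors with the smallest $|1-\gamma\lambda_i|$ approximates every $v\in\mathcal V$ within $C\varepsilon\log(2\kappa H)$.*

*Proof.* We may assume $\varepsilon\le H$. Let $t=\lceil512\varepsilon\rceil$ and $M=256k+1$. Since $\|\gamma P'\|\le1$, we have $\|q_t(\gamma P')-K_t\|\le t\|P'-P\|\le\delta$. Lemma 3.1 gives
$$q_t(\gamma P')=K_0+\Delta,\qquad\|\Delta\|\le2\delta,$$
where $K_0$ is substochastic and its rows are bounded by a strictly positive measure $m$ of mass $M$.

Let $w=\sum_{i\ge0}m(|\Delta|/4\delta)^i$, with absolute values taken entrywise. Then $w\ge m$, its mass is at most $2M$, and $w|\Delta|\le4\delta w$. On $L^2(w)$, the Schur test bounds the norm of $\Delta$ by $3\delta$. The squared Hilbert–Schmidt norm of $K_0$ is
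$$\sum_{x,y}w(x)K_0(x,y)^2/w(y)\le2M.$$
If $q_t(\gamma P')$ has $d$ eigenvalues of modulus at least $\frac12$, applying $K_0$ to the corresponding orthonormal Schur vectors gives $d(\frac12-3\delta)^2\le2M$. Thus $d\le9M\le2313k$.

On the unit disk, $|1-q_t(z)|\le t|1-z|$. Every discarded eigenvalue therefore satisfies $|1-\gamma\lambda_i|>1/(2t)$, which implies $|q_{8t}(\gamma\lambda_i)|\le\frac12$.

Let $\psi=q_{8t}^{\,j}$ with $j=\lceil\log_2(2\kappa H)\rceil$. The vector $\psi(\gamma P')v$ is within $\kappa2^{-j}H\le1$ of the retained span. The polynomial $(1-\psi(z))/(1-z)$ has nonnegative coefficients with sum at most $8tj$, and $\|(I-\gamma P')v\|\le2$. Hence $\|v-\psi(\gamma P')v\|\le16tj$. □

For symmetric $P$, take $P'=P$ and $\kappa\le n$; these are the Laplacian eigenvectors. In general, Banks *et al.* [2021] prove that for every $0<\eta<1$, any matrix $A$ is within spectral distance $\eta\|A\|_2$ of a matrix whose spectral eigenvector condition number is at most $4n^{3/2}(1+1/\eta)$. Every chain thus has a nearby complex matrix for which Theorem 4.3 gives error $O(\varepsilon\log(2nH))$.

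## 5 Lower Bounds

Unperturbed eigenvectors can fail. Consider a deterministic path of $k$ states whose last state is absorbing. Add many states that stay put with probability $\frac12$ and otherwise move to the absorbing state. The constant vector and the indicators of the transient path states span a $(k,4)$-approximation. The leading eigenvectors, with eigenvalues $1$ and $\frac12$, are all constant on the path. For unit reward outside the absorbing state, their error is at least $H(1-\gamma^{k-1})/2$.

We next show that averagers must lose the factor $1/\alpha$, even for symmetric chains and against linear bases.

**Theorem 5.1.** *For every sufficiently small $\alpha>0$, there are arbitrarily large $k$, symmetric stochastic matrices $P$, and discounts $\gamma$ such that:*

- *a linear space is a $(k,2)$-approximation;*
- *every averager with at most $k^{1+\alpha}$ states has error at least $c/\alpha$.*

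*There are also such examples, for arbitrarily large $k$, in which every averager with at most $k\log k$ states has error at least $c\log k/\log\log k$.*

We use two published results.

1. For distinct primes $p,q\equiv1\pmod4$ with $q>2\sqrt p$, there is a connected $(p+1)$-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices with girth at least $2\log_pq$. Its adjacency eigenvalues other than $\pm(p+1)$ have modulus at most $2\sqrt p$ [Lubotzky *et al.*, 1988].
2. For $1\le j\le n$, some $j$-dimensional subspace of $\mathbb R^n$ approximates every Euclidean unit vector within $C\sqrt{\log(en/j)/j}$ in the max norm [Garnaev and Gluskin, 1984].

*Proof.* Take a large prime $q\equiv1\pmod4$ and a prime $p\equiv1\pmod4$ in $[q^{20\alpha},2q^{20\alpha}]$. The argument applies both to fixed small $\alpha$ and to $\alpha=\log\log q/\log q$. Let $P$ be the random walk on the graph above, and set
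$$k=\lceil n/\sqrt p\rceil+2,\qquad H=\lfloor1/(1000\alpha)\rfloor,\qquad\gamma=1-1/H,\qquad h=5H.$$
For large $q$, the girth exceeds $12h+1$, so balls of radius $6h$ are trees. For $N\le k^{1+\alpha}$ we have $N/n\le2q^{-7\alpha}$. Thus $\gamma^h$, $h/p$, and $hN/n$ are all at most $0.01$.

**The linear basis.** Every $v\in\mathcal V$ is the sum of its reward, a vector in the eigenspaces of $\pm1$, and a vector of Euclidean norm at most $4\sqrt{n/p}$. These eigenspaces have total dimension at most two. The second cited result approximates the last vector in dimension $k-2$ with error $O(p^{-1/4}\sqrt{\log p})$, which is at most $1$ for large $q$.

**A hard reward.** Fix an averager with rows $S_1,\dots,S_N$. If some ball of radius $2h$ has $S_j$-mass at least $0.9$, choose one and call it $U_j$. Let $y_j$ be a weighted centroid of this tree, so that each component of $U_j\setminus\{y_j\}$ has $S_j$-mass at most $\frac12$. If there is no such ball, choose $y_j$ arbitrarily.

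The uniform distribution is stationary. Hence there is a state $x$ from which the walk visits $\{y_1,\dots,y_N\}$ before time $h$ with probability at most $0.01$. Give reward $1$ to each vertex within distance $h$ of $x$ whose shortest path from $x$ contains no $y_j$. Give reward $0$ elsewhere. Then
$$v(x)\ge0.99H(1-\gamma^h)\ge0.98H.$$

Call $z$ *blocked* if its distance from $x$ exceeds $2h$, or if its shortest path from $x$ contains some $y_j$. In the first case, the walk from $z$ collects no reward for $h$ steps. Otherwise, it moves away from $x$ for $h$ steps, collecting no reward, with probability at least $1-h/p$. In both cases $v(z)\le0.02H$.

Every $S_j$ puts mass at least $0.1$ on blocked states. This is immediate if the ball of radius $2h$ around $x$ has mass below $0.9$. Otherwise $U_j$ exists, and its intersection with that ball has mass at least $0.8$. Both balls lie in a ball of radius $6h$, which is a tree. After removing $y_j$ from this tree, the component of $x$ meets at most one component of $U_j\setminus\{y_j\}$. At least $0.3$ of the mass is therefore blocked by $y_j$.

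It follows that $S_jv\le0.91H$ for every $j$. Hence $v(x)-(\Phi Sv)(x)\ge0.07H\ge c/\alpha$.

For $\alpha=\log\log q/\log q$, we have $q^2\le k\le q^3$. Then $k^\alpha\ge\log k$ and $1/\alpha\ge\frac13\log k/\log\log k$, which proves the last statement. □

Applying the theorem with $2\alpha$ absorbs any constant in front of $k^{1+\alpha}$. The error in Theorem 4.1(b) is therefore optimal up to the factor $\log^5(2/\alpha)$.

## 6 Discussion

For a fixed policy, the separation into short-term and long-term behavior suggested in [Petrik, 2007] can be made exact, with a small Markov chain as the long-term part. A linear program estimates the size of that chain. If $K_t$ is $(256k,\delta)$-dominated, then $O(k)$ aggregate states give error $O(t\log^2(2k))$. If it is not, no class of VC dimension $k$ has error at most $t/512$.

An averager can also be used for control. Let $\mathcal B$ be an optimal Bellman operator with discount $\gamma$ on the same states. Let $v^*$ be its fixed point and $\Lambda=\|v^*-\gamma Pv^*\|$. If the averager has error $E$, then $\|\Phi Sv^*-v^*\|\le E\Lambda$. For every $j\ge1$, the iteration $u\leftarrow S\mathcal B^j(\Phi u)$ is a contraction. Its limit satisfies $\|\Phi u-v^*\|\le\gamma^j\|\Phi u-v^*\|+E\Lambda$, and so
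$$\|\Phi u-v^*\|\le\frac{E\Lambda}{1-\gamma^j}.$$
Suppose that rewards lie in $[-1,1]$ and every move is deterministic and can be undone in one step, as in a two-room grid. Neighboring optimal values then differ by at most $2$, so $\Lambda\le3$ for the transition matrix $P$ of any policy. One basis built from the random policy gives this guarantee for all such tasks. We do not claim that it is nearly optimal among bases for control.

Several questions remain. With $O(k)$ states, the worst-case loss lies between $\log k/\log\log k$ and $\log^2k$. Figure 1 uses the full transition matrix, our constants are large, and Theorem 4.1(b) is only an existence result. It would be valuable to construct these bases efficiently from sampled transitions.
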